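# Limits of Information-Based Inference in Incomplete Models with Many or Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the finite outcome space in the misspecification-robust method of Kaido and Molinari can be enlarged. We study a one-parameter incomplete model in which $k$ reported amounts may understate their latent values and half of the units are audited. Observed densities are bounded above and away from zero, which makes the Kullback-Leibler criterion strongly convex. We bound the worst-case length of uniformly valid confidence sets for its minimizer: (i) with one outcome, or under correct specification, the optimal length is of order $n^{-1/2}$; (ii) with $k\ge2$ continuous outcomes and a fixed allowance for misspecification, it is $n^{-1/(2k)}$ up to logarithms; (iii) we find the rate, up to logarithms, for every sufficiently fine dyadic outcome grid and every degree of misspecification; (iv) no finite amount of smoothness restores the parametric rate in case (ii).

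**Keywords:** Misspecification, incomplete models, minimax lower bounds, isotonic projection.

## 1. Introduction

A model that leaves part of behavior unspecified can still be wrong about the part it specifies. In regular complete models, this possibility does not slow down inference. White (1982) showed that the minimizer of the Kullback-Leibler (KL) divergence can be estimated at rate $n^{-1/2}$, whether the outcome is discrete or continuous.

Kaido and Molinari (2024, henceforth KM) extend this approach to models with set-valued predictions. They define a pseudo-true set for general outcomes and list auctions among the applications. Their score test, however, is developed for a fixed finite outcome space $\mathcal Y$ (their Assumption 1(a)). This restriction might appear to be a convenience. Their score is orthogonal to the first-stage estimate of the outcome distribution, so one might expect a fine discretization, or a good density estimator, to extend the method.

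We show that the restriction is substantive. In our model, each of $k$ reported amounts is weakly below its latent value, and amounts are recorded on a grid or continuously. Over a class of bounded densities with a fixed allowance for misspecification, the optimal length of a uniformly valid confidence set is as follows. The last two rows hold up to logarithms.

| Outcome | Optimal length |
|---|---|
| $k=1$, discrete or continuous | $n^{-1/2}$ |
| $k=2$, discrete | $\min\{(\lvert\mathcal Y\rvert/n)^{1/2},\,n^{-1/4}\}$ |
| $k\ge2$, continuous | $n^{-1/(2k)}$ |

The quantity $(|\mathcal Y|/n)^{1/2}$ is the error in estimating the whole distribution of the outcome. With two outcomes, that error passes to the pseudo-true value at first order until it reaches $n^{-1/4}$, whatever procedure is used.

The slow rate is not caused by weak identification. The criterion is strongly convex with a Lipschitz derivative. For $k=2$, its increments can even be estimated uniformly at rate $n^{-1/2}$, up to logarithms. The elementary consistency argument converts this into the rate $n^{-1/4}$ for the minimizer, and an expansion of the score would ordinarily recover $n^{-1/2}$. Here the elementary argument is already optimal.

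**Related Literature.** Andrews and Kwon (2024) and Stoye (2020) give misspecification-robust confidence sets for finitely many moment inequalities and for interval-identified parameters. Kaido and Zhang (2025) give finite-sample inference for correctly specified incomplete models with finite $\mathcal Y$. We know of no earlier bounds on how inference for KM's pseudo-true set depends on the outcome space.

In our model, profiling out the selection mechanism is an isotonic regression. This duality is classical (Barlow and Brunk, 1972), and it makes the expected score a linear functional of an isotonic projection. In one dimension, Jankowski (2014) proves root-$n$ limit theorems for such functionals under misspecification. Our result for $k=1$ is a uniform counterpart, based on the lemma of Marshall (1970), and serves as a benchmark.

For $k\ge2$, Chatterjee, Guntuboyina, and Sen (2018) and Han, Wang, Chatterjee, and Samworth (2019) obtain the rate $n^{-1/(2k)}$, up to logarithms, for estimating an *entire* monotone function in $L^2$. Our upper bounds use arguments similar to theirs, and we borrow their device of perturbing an antichain. Their lower bounds do not apply to our problem, since a linear functional of a monotone density is an ordinary mean. We show that under misspecification one smooth linear functional is as hard to estimate as the entire projection. Barber and Samworth (2021) find a different cost of misspecification, for estimating an entire log-concave projection.

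Our lower bound uses the moment-matching priors of Lepski, Nemirovski, and Spokoiny (1999), in the form given by Cai and Low (2011). Niles-Weed and Rigollet (2022) prove lower bounds of order roughly $n^{-1/k}$ for the *value* of a transport problem. Our new step is a construction that amplifies an undetectable change of that size into a change of size $n^{-1/(2k)}$ in the *minimizer*.

**Outline.** Section 2 introduces the model and Section 3 states the results. Section 4 explains the lower bound and Section 5 concludes. Appendix A proves the main results, and Appendix B contains two lemmas.

## 2. Notation and Motivating Example

Vectors are ordered coordinatewise, and *increasing* means nondecreasing in this order. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^k)$.

Let $J$ be a power of two or $\infty$. For finite $J$, the outcome space $\mathcal Y$ consists of the $J^k$ grid cells of side $1/J$ in $[0,1]^k$, with their natural order. For $J=\infty$, we set $\mathcal Y=[0,1]^k$. We identify a distribution on cells with a density that is constant on cells. The operator $\Pi$ averages over cells and is the identity when $J=\infty$. It maps increasing functions to increasing functions.

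**Example 1** (Under-reporting with random audits). Fix a nonconstant $s\in C^\infty([0,1]^k)$ with $\int s=0$ and $|s|\le1$. The latent vector $U$ has density $1+\theta s$, with $\theta\in\Theta=[-1/2,1/2]$. Let $V\in\mathcal Y$ be the cell containing $U$, with $V=U$ if $J=\infty$. Its density is
$$f_\theta=1+\theta s_J,\qquad s_J=\Pi s .$$
An observed covariate $X\sim\mathrm{Bernoulli}(1/2)$ is independent of $U$. The model predicts $Y\in G(U|X)$, where
$$G(U|0)=\{V\},\qquad G(U|1)=\{y\in\mathcal Y:y\le V\}.$$
Units with $X=0$ are audited, and the others may understate each amount in an unspecified way. As in KM's entry game, the model implies both equalities and inequalities. The restriction $Y\le V$ is also that of Haile and Tamer (2003) that bids do not exceed valuations. $\square$

Let $p^x$ be the true density of $Y$ given $X=x$. Let $\mathfrak q_\theta$ be the set of densities of selections of $G(U|1)$. By Strassen (1965), a density $q$ on $\mathcal Y$ belongs to $\mathfrak q_\theta$ if and only if $\int qg\le\int f_\theta g$ for every bounded increasing $g$. KM's information criterion is
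$$I(\theta)=\tfrac12\mathrm{KL}(p^0\|f_\theta)+\tfrac12D(\theta),\qquad D(\theta)=\inf_{q\in\mathfrak q_\theta}\mathrm{KL}(p^1\|q),$$
and their pseudo-true set is its set of minimizers.

**Assumption 1.** (a) The data are $n$ independent draws of $(Y,X)$, with $P(X=1)=1/2$. (b) For a fixed $M\ge2$, $M^{-1}\le p^0,p^1\le M$. (c) $J$ is large enough that $\|s_J\|\ge\|s\|/2$.

For $m\in[0,1]$, let $\mathcal P_J(m)$ be the set of distributions that satisfy Assumption 1 and $\min_\theta I(\theta)\le m^2$. Thus $m$ bounds the degree of misspecification, and $m=0$ is correct specification.

Fix $\alpha\in(0,1/2)$. Unless stated otherwise, positive constants $c,C$ depend only on $(k,s,M,\alpha)$, and statements hold for all $n$ above a threshold depending on the same quantities. We write $a\approx b$ if $a/b$ lies between $(\ln n)^{-C}$ and $(\ln n)^C$.

## 3. Optimal Length of Confidence Sets Robust to Misspecification

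### 3.1 The Profiled Likelihood and Its Score

Let $r_\theta$ be the projection of $p^1/f_\theta$ onto the cone of increasing functions in $L^2(f_\theta)$. Lemma B.1 shows that the profiled likelihood given $X=1$ is $p^1/r_\theta$, and that
$$S(\theta)\equiv-2I'(\theta)=\int p^0\,\frac{s_J}{f_\theta}+\langle s_J,r_\theta\rangle .\tag{3.1}$$
For finite $J$, $S/2$ is the expected score on which KM's test is based. The lemma also shows that
$$c(\theta'-\theta)\le S(\theta)-S(\theta')\le C(\theta'-\theta),\qquad\theta<\theta'.\tag{3.2}$$
Hence the pseudo-true set is a single point $\theta^*=\theta^*(P)$, and $I(\theta)-I(\theta^*)\ge c(\theta-\theta^*)^2$.

**Definition 3.1.** The *optimal length* over a class $\mathcal P$ is
$$\mathcal L_n(\mathcal P)=\inf_{CS_n}\ \sup_{P\in\mathcal P}\mathbb E_P[\operatorname{diam}CS_n].$$
The infimum is over possibly randomized confidence sets with $\inf_{P\in\mathcal P}P(\theta^*(P)\in CS_n)\ge1-\alpha$.

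Our lower bounds also hold for confidence sets that are only asymptotically uniformly valid, which is KM's standard.

### 3.2 Outcome Dimension, Resolution, and Misspecification

Define
$$N=\min\{J^k,n\},\qquad a_n=\sqrt{N/n},\qquad\varepsilon_n=N^{-1/k}a_n .$$

**Theorem 3.1.** *In Example 1, the following hold uniformly over $m\in[0,1]$ and over $J$ satisfying Assumption 1(c).*

*(i) If $k=1$ or $m=0$, then $cn^{-1/2}\le\mathcal L_n(\mathcal P_J(m))\le Cn^{-1/2}$.*

*(ii) If $k\ge2$, then*
$$\mathcal L_n(\mathcal P_J(m))\approx n^{-1/2}+\min\big\{m,\ a_n,\ \sqrt{m\,\varepsilon_n}\big\}.$$
*In particular, $\mathcal L_n(\mathcal P_\infty(m))\approx n^{-1/2}+\min\{m,\ \sqrt m\,n^{-1/(2k)}\}$.*

Each term in the minimum corresponds to a procedure. The first discards the unaudited units, the second plugs cell frequencies into the score, and the third maximizes an empirical profiled likelihood. No other procedure improves on the best of these three by more than logarithms.

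**Corollary 3.1.** *Let $k\ge2$, fix $m>0$, and let $|\mathcal Y|\ge(\ln n)^{10k}$. If $\operatorname{diam}CS_n=O_P(n^{-1/2})$ uniformly over $\mathcal P_J(m)$, then*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_J(m)}P(\theta^*(P)\in CS_n)\le1/2 .$$

**Remark 3.1.** These results do not contradict KM's coverage theorem. That theorem holds $\mathcal Y$ fixed and assumes a uniform quadratic bound on the remainder of the expected score (their Assumption 2). Our classes impose neither condition. The results show that their conclusion cannot be extended to these classes by any method whose intervals keep the length $n^{-1/2}$.

### 3.3 Role of Smoothness

Let $\|\cdot\|_{C^\beta}$ be the Hölder norm of order $\beta$. For $B>0$, let $\mathcal P^\beta(m,B)$ be the subset of $\mathcal P_\infty(m)$ on which $\|p^x-1\|_{C^\beta}\le B$ for $x=0,1$.

**Theorem 3.2.** *Let $k\ge2$ and fix $\beta,B,m>0$. With constants that may also depend on these quantities,*
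$$c\,(\ln n)^{-\beta-3}\,n^{-\frac{\beta+1/(\beta+2)}{2\beta+k}}\ \le\ \mathcal L_n(\mathcal P^\beta(m,B))\ \le\ C\,n^{-\frac{\beta}{2\beta+k}} .$$

The exponent on the left is below $1/2$ for every $\beta$, because $1/(\beta+2)<k/2$. When $\beta>k/2$, the densities can be estimated at the rate $o_P(n^{-1/4})$ that KM require of the first stage. Uniformly valid root-$n$ inference is nonetheless impossible, even in an arbitrarily small $C^\beta$ neighborhood of a correctly specified distribution. The two exponents in Theorem 3.2 differ, and we do not claim that either is sharp.

### 3.4 Role of the Equality Restrictions

The audits guarantee curvature, but they are not the source of the difficulty. Suppose instead that $X\equiv1$, so that the criterion is $D$ and the model consists only of inequalities.

**Theorem 3.3.** *Let $k\ge2$, $J=\infty$, and $X\equiv1$, and consider densities with $M^{-1}\le p^1\le M$.*

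*(i) For every $s$ as in Example 1, the optimal length of a confidence set for $\langle s,r_0\rangle$ is $\approx n^{-1/(2k)}$. Here $r_0$ is the $L^2$ projection of $p^1$ onto the increasing functions.*

*(ii) Let $s(v)=v_1-v_2$ and fix a sufficiently small $\kappa>0$. Restrict the class to densities with $D(\theta)-D(\theta^*)\ge\kappa(\theta-\theta^*)^2$ on $\Theta$. Then the optimal length of a confidence set for $\theta^*$ is $\approx n^{-1/(2k)}$.*

## 4. Source of the Lower Bound

An isotonic projection replaces a function by its averages over blocks. We stack about $1/\tau$ pairs of thin blocks, each of thickness $\tau$, along the increasing direction. In each pair, the upper block extends twice as far sideways as the lower one. The averages of $s$ over the two blocks then differ by a constant, although the blocks are adjacent. This arrangement requires $k\ge2$.

On the face between the two blocks, we place mutually incomparable bumps of width $h$ and random sign. The projection pools positive bumps with the upper block and negative bumps with the lower block. This moves mass upward, in proportion to the mean absolute height of the bumps. When $h\approx n^{-1/k}$, the data cannot determine that mean, even if the heights are nearly of order one.

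The transfer changes the block levels by $\Delta\approx h/\tau$, and hence changes the score by about $\Delta$. Two constraints limit this amplification. The $1/\tau$ levels must remain ordered and bounded, and each thin block must be able to carry the mass sideways. Both constraints permit $\Delta\approx\tau$, which gives $\Delta\approx\sqrt h$. The next result makes this precise.

**Proposition 4.1.** *Let $k\ge2$, and let $\lambda$ be the power of two in $[\ln n,2\ln n)$. Let $J$, $\Delta>0$, and negative powers of two $h,\tau$ depend on $n$. Set $\delta=\lambda\Delta\tau/h$ and suppose that*
$$\max\{\lambda/J,\,n^{-1/k}\}\le h,\quad\lambda^4h\le\tau\le\lambda^{-2},\quad\Delta\le\lambda^{-3}\tau,\quad\delta\le\lambda^{-1},\quad nh^k\delta^2\le1 .\tag{4.1}$$
*Then there are a density $p^0$ and two priors on $p^1$, indexed by $\sigma\in\{0,1\}$, with the following properties.*

*(a) The total variation distance between the two marginal laws of the sample tends to zero.*

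*(b) With probability tending to one under prior $\sigma$, we have $(2\sigma-1)\theta^*\ge c\Delta$ and $I(0)\le C(\Delta/\tau)^2$.*

*(c) The densities $p^0,p^1$ converge uniformly to one. If $J=\infty$, then for every $\beta>0$,*
$$\|p^x-1\|_{C^\beta}\le C_\beta\big(\delta h^{-\beta}+\lambda^{\beta+2}\Delta\tau^{-\beta-1}\big).$$

## 5. Conclusions

In the model studied here, root-$n$ inference on the pseudo-true value extends to one continuous outcome without smoothness conditions. With two or more continuous outcomes, it is impossible uniformly over misspecified distributions, under any finite degree of smoothness. Discretization trades this difficulty for a length that grows with the number of cells. Our results are worst-case statements for one family of models. The exact logarithmic factors and the exact exponent for smooth densities remain open.

## Appendix A: Proofs of Main Theorems

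### Proof of Proposition 4.1

**Step 1: Coordinates.** Choose an interior point $v^\circ$ with $\nabla s(v^\circ)\ne0$. Since $k\ge2$, there is a vector $d$ with positive entries that is not parallel to $\nabla s(v^\circ)$. Choose a basis $w_1,\dots,w_{k-1}$ of $d^\perp$ with $\nabla s(v^\circ)\cdot w_1>0$ and $\sum_i\|w_i\|_\infty\le1$. Define coordinates $(t,z)\in\mathbb R\times\mathbb R^{k-1}$ by
$$v=v^\circ+\omega\Big(t\,(1,\dots,1)+\sum_iz_iw_i\Big).$$
Let $e_1$ be the first unit vector of $\mathbb R^{k-1}$, and set $Z=[0,1]^{k-1}$ and $Z'=Z\cup(Z+e_1)$. Fix $\omega>0$ so small that the box $[0,1]\times Z'$ lies inside the unit cube and $\partial s/\partial z_1\ge c$ on it. For a constant $\Lambda$,
$$\|z'-z\|_\infty\le t'-t\ \Longrightarrow\ v\le v'\ \Longrightarrow\ \|z'-z\|_\infty\le\Lambda(t'-t).\tag{A.1}$$
The first implication follows from $\sum_i\|w_i\|_\infty\le1$. The second holds because $t'-t$ is proportional to $d\cdot(v'-v)$, which is at least $c\|v'-v\|_\infty$ when $v\le v'$.

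**Step 2: The priors.** By Cai and Low (2011, Lemma 1), there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $\lambda$, such that $\mu_\sigma=\int|\xi|\,d\nu_\sigma$ satisfies $c/\lambda\le\mu_1-\mu_0\le C/\lambda$. Set
$$A=2\Delta/(\mu_1-\mu_0),\qquad\ell=\tau/\lambda .$$
Choose three smooth functions:

- a probability density $\psi\le2$ supported in $[3/\lambda,1-1/\lambda]$, with $\psi\to\mathbf 1_{[0,1]}$ in $L^2$;
- a probability density $\varphi$ supported in $[1/\lambda,2/\lambda]$, with distribution function $\Psi$;
- a function $0\le\chi\le1$ supported in $[1/\lambda,1-1/\lambda]^{k-1}$, with $\chi\to\mathbf 1_Z$ in $L^2$.

We can choose them so that the derivatives of order $i$ of $\psi$, $\varphi/\lambda$, and $\chi$ are $O(\lambda^i)$.

For each layer $j=1,\dots,1/(4\tau)$, let $t_j=(4j-2)\tau$ and $x_j=(t-t_j)/\tau$. Define
$$B_j^-=[t_j-\tau,t_j]\times Z,\qquad B_j^+=[t_j,t_j+\tau]\times Z',\qquad K_j=\psi(-x_j)-\psi(x_j).$$
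To carry mass sideways, let $H(z)=\sum_{i=0}^{1/\ell-1}\chi(z-i\ell e_1)$ and
$$W_{j\sigma}=\Delta\big[\varphi(x_j)H(z)-\psi(x_j)H(z-\sigma\ell e_1)\big].$$
The sum defining $H$ telescopes, so
$$W_{j1}-W_{j0}=\Delta\,\psi(x_j)\big[\chi(z)-\chi(z-e_1)\big].\tag{A.2}$$

Next, fix a power of two $\Lambda_1>4\Lambda+4$. Tile $Z$ by cubes of side $\Lambda_1h$, called *sites*, with centers $z_c$. In layer $j$, attach to site $c$ two *small cubes* of sup-norm radius $h$, centered at $(t_j,z_c\pm\Lambda_1he_1/4)$. Points in distinct small cubes of one layer have $|t'-t|\le2h$ and $\|z'-z\|_\infty>2\Lambda h$. By (A.1), they are incomparable.

Fix a smooth probability density $b$ supported in $[-1/2,1/2]^k$. Let $b^\pm_{jc}=b((\cdot-\text{center})/h)$ for the two small cubes, in the coordinates $(t,z)$. Under prior $\sigma$, draw the $\xi_{jc}$ independently from $\nu_\sigma$ and set
$$E_j=\delta'\sum_c\chi(z_c)\,\xi_{jc}\,(b^+_{jc}-b^-_{jc}),\qquad\delta'=\Lambda_1^{k-1}A\tau/h\le C\delta .$$
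Finally, define
$$p_\xi=c_0+\sum_j\big\{3\Delta\Psi(x_j)+A\mu_1\chi(z)K_j+W_{j1}+E_j\big\},\qquad p^1=\Pi p_\xi .\tag{A.3}$$
The last three terms in braces integrate to zero. The constant $c_0=1+O(\Delta/\tau)$ that makes $\int p_\xi=1$ is therefore nonrandom.

Different layers have disjoint supports, apart from the constant tails of $\Psi$. Also, $H\le1/\ell$ and $A\le C\delta$. For every $i\ge0$, the derivatives of order $i$ of $\sum_j(A\mu_1\chi K_j+E_j)$ are thus $O(\delta h^{-i})$. Those of the rest of $p_\xi-1$ are $O(\lambda^2\Delta\tau^{-1}\ell^{-i})$. Taking $i=0$, and interpolating between integer orders, proves (c) for $p^1$.

**Step 3: Proof of (a).** It suffices to consider data drawn from $p_\xi$, since rounding to cells cannot increase total variation. The density $p^0$ chosen below is the same under both priors.

Let $\bar p$ be (A.3) at $\xi=0$, and let $\Omega_{jc}$ be the union of the two small cubes of $(j,c)$. The probability $\pi_{jc}=P(X=1,Y\in\Omega_{jc})\le Ch^k$ does not depend on $\xi$. Condition on which unaudited observations fall in each $\Omega_{jc}$, and on the values of all other observations. This information has the same law under both priors, and given it the groups $(j,c)$ are independent.

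Consider a group with $n_{jc}$ observations. Relative to independent draws from $\bar p$ restricted to $\Omega_{jc}$, its density is
$$\int\prod_i\big(1+\xi\gamma(Y_i)\big)\,d\nu_\sigma(\xi),\qquad\gamma=\delta'\chi(z_c)(b_{jc}^+-b_{jc}^-)/\bar p .$$
Here $\gamma$ has mean zero and $|\gamma|\le C\delta$. Products of the $\gamma(Y_i)$ over distinct index sets are orthogonal, and the first $\lambda$ moments of the priors agree. The squared $L^2$ distance between the two densities is therefore at most $4\sum_{i>\lambda}\binom{n_{jc}}{i}(C\delta)^{2i}$.

Now $\mathbb E\binom{n_{jc}}i\le(n\pi_{jc})^i/i!$ and $nh^k\delta^2\le1$. There are at most $h^{-k}\le n$ groups. By Jensen's inequality, the total variation distance is at most
$$n\Big(\sum_{i>\lambda}C^i/i!\Big)^{1/2}\longrightarrow0 .$$

**Step 4: A certificate for the projection.** Call $w'-w''$ a *transfer* if $w',w''\ge0$ have equal mass and can be coupled so that the first point is below the second. A transfer has nonpositive inner product with every increasing function.

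Suppose that $\rho$ is increasing, that $w$ is a sum of transfers, and that $\Pi\rho$ is constant on the support of each transfer. Then $\langle\Pi w,g\rangle=\langle w,\Pi g\rangle\le0$ for increasing $g$, and $\langle\Pi w,\Pi\rho\rangle=0$. These conditions say that $\Pi\rho$ is the isotonic projection of $\Pi\rho+\Pi w$. Since $f_0=1$ and projections are nonexpansive,
$$\|r_0-\Pi\rho\|\le\|p_\xi-w-\rho\| .\tag{A.4}$$

We first construct $w$. Tile $Z$ by cubes $Q$ of side $\ell$, each a union of sites. For each site $c\subset Q$ with $\chi(z_c)\xi_{jc}\neq0$, form two transfers:

1. Move the positive part of its term in $E_j$ to a multiple of $\psi(x_j)\mathbf 1_Q(z)$.
2. Move a multiple of $\psi(-x_j)\mathbf 1_Q(z)$ to the negative part of that term.

Each move raises $t$ by at least $3\ell-h$ and changes $z$ by at most $\ell$, so it is a transfer by (A.1). Summing over sites gives $E_j+A_j(z)K_j$, where by the choice of $\delta'$,
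$$A_j(z)=A\times\big(\text{average of }\chi(z_c)|\xi_{jc}|\text{ over sites }c\subset Q\big),\qquad z\in Q,$$
and $A_j=0$ outside $Z$. The function $W_{j\sigma}$ is also a transfer, since it raises $t$ by at least $\ell$ and changes $z$ by $\sigma\ell e_1$. Under prior $\sigma$, we take
$$w_\sigma=\sum_j\big(E_j+A_jK_j+W_{j\sigma}\big).$$

We next construct $\rho$. Write ${\uparrow}B$ and ${\downarrow}B$ for the sets of points lying above and below some point of $B$. Let $B_j^{\rm pos}$ be the union of the small cubes that carry a positive part of $E_j$. Define the upper sets
$$U_j=\{t>t_j+h\}\cup{\uparrow}B_j^{\rm pos},\qquad U_j'=\{t>t_j\}\cup{\uparrow}B_j^-,\qquad U_j''=\{t>t_j\}\setminus{\downarrow}B_j^+,$$
and the increasing functions
$$\rho_1=c_0+3\Delta\sum_j\mathbf 1_{U_j},\qquad\rho_0=c_0+\Delta\sum_j\big(2\,\mathbf 1_{U_j'}+\mathbf 1_{U_j''}\big).$$

We claim that $\rho_\sigma$ is constant on the $h/4$-neighborhood of the support of each transfer in $w_\sigma$. Each set of layer $j$ contains $\{t>t_j+\tau\}$ and is contained in $\{t\ge t_j-\tau\}$. Only the sets of the transfer's own layer therefore matter.

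- For $\sigma=1$, the neighborhoods for transfers of the first kind and for $W_{j1}$ lie in $U_j$. Those for transfers of the second kind lie outside $U_j$, because distinct small cubes are incomparable.
- For $\sigma=0$, every neighborhood lies in $B_j^-\cup(B_j^+\cap\{t>t_j\})\subset U_j'\setminus U_j''$.

This proves the claim. Grid cells have diameter $O(1/J)=o(h)$, so (A.4) applies to $(w_\sigma,\rho_\sigma)$.

**Step 5: Evaluation of the projection.** Define the nonrandom functions
$$R=c_0+3\Delta\sum_j\mathbf 1\{t>t_j\},\qquad\Gamma=\sum_j\big(\mathbf 1_{B_j^+}-2\,\mathbf 1_{B_j^-}\big),\qquad R_\sigma=R-(1-\sigma)\Delta\Gamma .$$
The difference $\rho_\sigma-R_\sigma$ is $O(\Delta)$ everywhere. For $\sigma=1$, it vanishes outside the slabs $|t-t_j|\le h$, whose total volume is $O(h/\tau)$. For $\sigma=0$, (A.1) shows that it vanishes outside strips of width $\Lambda\tau$ along the sides of the $B_j^\pm$, whose total volume is $O(\tau)$. Hence $\|\rho_\sigma-R_\sigma\|=o(\Delta)$.

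By (A.2), (A.3), and the identity $A(\mu_1-\mu_\sigma)=2(1-\sigma)\Delta$,
$$\begin{aligned}p_\xi-w_\sigma={}&c_0+3\Delta\sum_j\Psi(x_j)\\&-(1-\sigma)\Delta\sum_j\Big\{\psi(x_j)\big[\chi(z)+\chi(z-e_1)\big]-2\psi(-x_j)\chi(z)\Big\}\\&-\sum_j(A_j-A\mu_\sigma\chi)K_j .\end{aligned}$$
By the choice of $\psi,\varphi,\chi$, the first two lines equal $R_\sigma+o(\Delta)$ in $L^2$.

For the third line, each $Q$ contains at least $c\ell/h\ge c\lambda^3$ sites, and $\chi$ varies by at most $C\lambda\ell\le C\lambda^{-2}$ on $Q$. So for each $z\in Z$,
$$\mathbb E\big(A_j(z)-A\mu_\sigma\chi(z)\big)^2\le CA^2\lambda^{-3}\le C\Delta^2/\lambda .$$
The $K_j$ are bounded and have disjoint supports. By Markov's inequality, the third line is $o(\Delta)$ in $L^2$ with prior probability tending to one. On that event, (A.4) gives
$$\|r_0-\Pi R_\sigma\|=o(\Delta).\tag{A.5}$$

**Step 6: Proof of (b).** Up to the constant Jacobian, layer $j$ contributes
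$$\tau\int_Z\big[s(t_j,z+e_1)-s(t_j,z)\big]dz+O(\tau^2)\ge c\tau$$
to $\langle s,\Gamma\rangle$. Since $\|s_J-s\|=O(1/J)=o(1)$, it follows that $\langle s_J,\Gamma\rangle\ge c$.

Let $T=\langle s_J,R-\Delta\Gamma/2\rangle$. This number is nonrandom, and it is $O(\Delta/\tau)$ because $\int s_J=0$. Choose
$$p^0=1-Ts_J/\|s_J\|^2 ,$$
which satisfies (c). By (3.1) and (A.5),
$$S(0)=\langle s_J,r_0\rangle-T=(\sigma-\tfrac12)\Delta\langle s_J,\Gamma\rangle+o(\Delta).\tag{A.6}$$
The upper bound in (3.2) now gives $(2\sigma-1)\theta^*\ge c\Delta$. Finally, $\mathrm{KL}(p^0\|1)\le\|p^0-1\|^2$ and Lemma B.1(ii) give
$$2I(0)\le\|p^0-1\|^2+\|r_0-1\|^2\le C(\Delta/\tau)^2 .\qquad\blacksquare$$

### Proof of Theorem 3.1

**Lower bounds.** Suppose that two priors put probability $1-o(1)$ on members of $\mathcal P$ with $\theta^*\ge\zeta$ and $\theta^*\le-\zeta$, respectively. Let $\mathrm{TV}$ be the distance between their marginal laws of the sample. A set that meets both half-lines has diameter at least $2\zeta$, so
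$$2\inf_{\mathcal P}P(\theta^*\in CS_n)\le1+\sup_{\mathcal P}P(\operatorname{diam}CS_n\ge2\zeta)+\mathrm{TV}+o(1).\tag{A.7}$$
Hence $\mathcal L_n(\mathcal P)\ge c\zeta$ whenever $\mathrm{TV}\le(1-2\alpha)/2$.

Applying this to $p^0=p^1=f_\theta$ at $\theta=\pm cn^{-1/2}$ gives the lower bound $cn^{-1/2}$ in all cases. That bound suffices for (i). It also suffices for (ii) when $m=0$ or $N<\lambda^{8k}$.

In the remaining case, set
$$\Delta_*=\min\{m,a_n,\sqrt{m\varepsilon_n}\},\qquad\tau_*=\max\{\Delta_*/m,\,N^{-1/k}\}\le1 .$$
Then $\Delta_*/\tau_*\le m$ and $\Delta_*\tau_*\le\varepsilon_n$. Let $h$ be the power of two in $[\lambda N^{-1/k},2\lambda N^{-1/k})$. The interval $[\lambda^4h,\lambda^{-2}]$ is nonempty, and it contains a power of two $\tau$ with $\lambda^{-2}\tau_*/2\le\tau\le2\lambda^5\tau_*$. With $\Delta=\lambda^{-k-7}\Delta_*$, we obtain
$$\Delta/\tau\le2\lambda^{-k-5}m,\qquad\delta\le2\lambda^{-k-2}a_n .$$
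Thus (4.1) holds, and by Proposition 4.1 both priors concentrate on $\mathcal P_J(m)$. Inequality (A.7) gives $\mathcal L_n\ge c\lambda^{-k-7}\Delta_*$.

**Upper bounds.** It suffices to find an estimator that attains the stated rate uniformly in probability, and to center an interval at it. When $J$ is finite, we replace each $Y_i$ by a uniform draw from its cell. Let $P_n$ denote the empirical measure.

Given an estimate $\hat S$ of $S$, let $\hat\theta$ maximize $\theta\mapsto\int_0^\theta\hat S$ on $\Theta$. Then
$$c(\hat\theta-\theta^*)^2\le\int_{\hat\theta}^{\theta^*}S\le\int_{\hat\theta}^{\theta^*}(S-\hat S),\qquad\text{so}\qquad|\hat\theta-\theta^*|\le C\sup_\theta|\hat S-S| .\tag{A.8}$$
Estimate the first term of (3.1) by $2P_n[(1-X)s_J(Y)/f_\theta(Y)]$. The summand and its $\theta$-derivative are bounded, so the error is $O_P(n^{-1/2})$ uniformly in $\theta$.

*The case $k=1$.* The function $y\mapsto\int_0^yr_\theta f_\theta$ is the greatest minorant of $y\mapsto\int_0^yp^1$ that is convex as a function of $\int_0^yf_\theta$. Taking this minorant is a contraction in the sup-norm (Marshall, 1970; see Groeneboom and Jongbloed, 2014). Apply it to $2P_n[X\mathbf 1\{Y\le y\}]$. By the Dvoretzky-Kiefer-Wolfowitz inequality, the result estimates $\int_0^yr_\theta f_\theta$ at rate $n^{-1/2}$, uniformly in $(y,\theta)$. The function $s_J/f_\theta$ has uniformly bounded variation, so integration by parts gives the same rate for $\langle s_J,r_\theta\rangle$. Now use (A.8).

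*The rate $n^{-1/2}+m$.* Argument (A.8), applied to the first term of (3.1) alone, estimates the minimizer $\theta^\circ$ of $\mathrm{KL}(p^0\|f_\theta)$ at rate $n^{-1/2}$. Moreover, $c(\theta^*-\theta^\circ)^2\le\mathrm{KL}(p^0\|f_{\theta^*})\le2m^2$.

*The rate $a_n$.* This is trivial if $J^k>n$. Otherwise, let $\hat p$ equal $2J^kP_n[X\mathbf 1\{Y\in\text{cell}\}]$ on each cell. Then $\mathbb E\|\hat p-p^1\|^2\le2J^k/n$. Projections are nonexpansive, so replacing $p^1$ by $\hat p$ changes $\langle s_J,r_\theta\rangle$ by at most $C\|\hat p-p^1\|$ for all $\theta$. Use (A.8) again.

*The rate $\sqrt{m\varepsilon_n}$.* We may assume $m\ge\varepsilon_n$, since otherwise $m$ is the smaller bound. With $\mathcal R$ as in Appendix B, define
$$\hat D(\theta)=\sup_{\rho\in\mathcal R}\Big\{2P_n[X\ln\rho(Y)]-\int f_\theta\rho+1\Big\}.$$
Let $\hat\theta$ minimize $\hat D(\theta)-2P_n[(1-X)\ln f_\theta(Y)]$.

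On the event of Lemma B.2, the expression in braces differs from $\Phi_\theta(\rho)$ by at most $2\eta(\|\rho-r_\theta\|+\|r_\theta-1\|+\eta)$. Lemma B.1(i)-(ii) then gives
$$|\hat D(\theta)-D(\theta)|\le C\eta\big(\sqrt{D(\theta)}+\eta\big)\qquad\text{for all }\theta .\tag{A.9}$$
The sampling error of the audit term is $\eta$-Lipschitz in $\theta$ with probability tending to one. Let $e=I(\hat\theta)-I(\theta^*)$. Since $D\le2I$, the definition of $\hat\theta$ implies
$$e\le C\eta\big(\sqrt{m^2+e}+\eta+\sqrt e\big).$$
Hence $c(\hat\theta-\theta^*)^2\le e\le C\eta(m+\eta)$, and $\eta\approx\varepsilon_n$. $\blacksquare$

### Proof of Corollary 3.1

Here $N\ge(\ln n)^{10k}$ for large $n$, and $\varepsilon_n\ge n^{-1/2}$. The separation $\Delta=\lambda^{-k-7}\Delta_*$ in the preceding proof therefore satisfies $\sqrt n\,\Delta\to\infty$. The right side of (A.7) tends to one. $\blacksquare$

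### Proof of Theorem 3.2

Choose powers of two $h$ and $\tau$ within a factor of two of $n^{-1/(2\beta+k)}$ and $h^{(\beta+1)/(\beta+2)}$, respectively. Set $\Delta=\lambda^{-\beta-3}\tau^{\beta+1}$. Then $\delta\le C\lambda^{-\beta-2}h^\beta$, so (4.1) holds.

By Proposition 4.1, $\|p^x-1\|_{C^\beta}=O(1/\lambda)$ and $I(0)\to0$ in prior probability. Both priors thus concentrate on $\mathcal P^\beta(m,B)$, and (A.7) gives $\mathcal L_n\ge c\Delta$. This is the stated lower bound, because $(\beta+1)^2/(\beta+2)=\beta+1/(\beta+2)$.

For the upper bound, a standard piecewise-polynomial projection estimator of $p^1$ has $L^2$ error $O_P(n^{-\beta/(2\beta+k)})$. Use it in place of $\hat p$ in the proof of Theorem 3.1. $\blacksquare$

### Proof of Theorem 3.3

Lemma B.2 and Step 3 above hold without change when $X\equiv1$. So does (A.9), once the factor $2$ in $\hat D$ is dropped. An $\eta$-approximate maximizer $\hat\rho$ in the definition of $\hat D(0)$ satisfies $\|\hat\rho-r_0\|^2\le C\eta$, by Lemma B.1(i). Under the condition in (ii), a minimizer $\hat\theta$ of $\hat D$ satisfies $\kappa(\hat\theta-\theta^*)^2\le C\eta$. This proves both upper bounds.

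For the lower bounds, choose $h,\tau,\Delta$ as in the proof of Theorem 3.1 with $m=1$, so that $\Delta\approx n^{-1/(2k)}$. The second equality in (A.6), together with the argument for (A.7), proves (i).

For (ii), place the box of Step 1 inside $(0,1/2)^k$. Add to $p_\xi$, $\rho_\sigma$, and $R_\sigma$ the function
$$u(v)=\sum_{i=1}^k\gamma_i\big\{(v_i-\tfrac12)_+-\tfrac18\big\}.$$
Here $\gamma_i=1/k$ for $i\ge2$, and $\gamma_1=1/k+o(1)$ is chosen so that $\langle s,u\rangle=-T$. The function $u$ is increasing, has mean zero, and is constant on $(0,1/2)^k$. The new density $p^1=1+u+o(1)$ lies in $[1/2,2]$. Steps 3-5 therefore remain valid, and they give $-(2\sigma-1)D'(0)\in[c\Delta,C\Delta]$. Since $D'$ is Lipschitz, $(2\sigma-1)\theta^*\ge c\Delta$.

It remains to verify the curvature condition. Let $g=p^1/f_\theta$. There are constants $\bar\theta,y>0$ and a fixed neighborhood $O$ of $(1,\dots,1)$ such that, for $|\theta|\le\bar\theta$ and large $n$:

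- $g$ is increasing on $(1/2,1]^k$;
- $g\le y$ outside $(1/2,1]^k$;
- $g>y$ on $O$.

Hence $(g-y)_+$ is increasing. The projection of $\min\{g,y\}$ is at most $y$. It equals $y$ on the upper set $\{g>y\}$, since otherwise raising it to $y$ there would reduce the distance. Adding $(g-y)_+$ to it preserves the optimality conditions (B.1), so $r_\theta=g$ on $O$.

It follows that $\|r_\theta-r_{\theta'}\|\ge c|\theta-\theta'|$ on $[-\bar\theta,\bar\theta]$. By (B.2), $D$ is strongly convex on this interval, so $\theta^*=O(\Delta)$. Convexity extends the quadratic growth around $\theta^*$ to all of $\Theta$, with a fixed $\kappa>0$. Now apply (A.7). $\blacksquare$

## Appendix B: Lemmas Used in Proofs of Main Theorems

Let $\mathcal R$ be the set of increasing functions on $\mathcal Y$ with values in $[1/(2M),2M]$. For $\rho\in\mathcal R$, let
$$\Phi_\theta(\rho)=\int p^1\ln\rho-\int f_\theta\rho+1 .$$

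**Lemma B.1.** *Under Assumption 1, the following hold.*

*(i) The density $p^1/r_\theta$ attains $D(\theta)$, and $D(\theta)=\Phi_\theta(r_\theta)\ge\Phi_\theta(\rho)+c\|\rho-r_\theta\|^2$ for all $\rho\in\mathcal R$.*

*(ii) $D(\theta)\ge c\|r_\theta-1\|^2$ and $D(0)\le\|r_0-1\|^2$.*

*(iii) $D$ is convex, with Lipschitz derivative $-\langle s_J,r_\theta\rangle$, and (3.1)-(3.2) hold.*

*Proof.* Write $p,f,r$ for $p^1,f_\theta,r_\theta$. Truncation to $[1/(2M),2M]$ and cell averaging both preserve monotonicity, and neither increases the distance to $p/f$. Hence $r\in\mathcal R$. The projection is characterized by
$$\int(p-rf)g\le0\ \text{ for all increasing }g,\qquad\int(p-rf)r=0 .\tag{B.1}$$
Taking $g=\pm1$ gives $\int rf=1$.

If $g$ is bounded and increasing, then $r+tg/r$ is increasing for small $t>0$. By (B.1), $\int(p/r-f)g\le0$. The choices $g=\pm1$ show that $p/r$ is a density, so $p/r\in\mathfrak q_\theta$.

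For $q\in\mathfrak q_\theta$ and $\rho\in\mathcal R$, the inequality $p\ln(p/q)\ge p\ln\rho+p-q\rho$ gives $\mathrm{KL}(p\|q)\ge\Phi_\theta(\rho)$. Equality holds at $(q,\rho)=(p/r,r)$. Since $\Phi_\theta$ is strongly concave on the convex set $\mathcal R$, part (i) follows.

For (ii), take $\rho=1$ in (i). Also, (B.1) gives $D(0)=\int p\ln r_0\le\int p(r_0-1)=\|r_0-1\|^2$.

For (iii), note that $\Phi_\theta(\rho)=\Phi_0(\rho)-\theta\langle s_J,\rho\rangle$. So $D$ is convex, with subgradient $-\langle s_J,r_\theta\rangle$. Adding (i) at $(\theta,r_{\theta'})$ and at $(\theta',r_\theta)$ yields
$$2c\|r_\theta-r_{\theta'}\|^2\le(\theta-\theta')\langle s_J,r_{\theta'}-r_\theta\rangle .\tag{B.2}$$
Thus $\theta\mapsto r_\theta$ is Lipschitz, and $D$ is differentiable with a Lipschitz derivative. The first term of (3.1) has derivative $-\int p^0s_J^2/f_\theta^2\in[-C,-c]$, which proves (3.2). $\blacksquare$

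**Lemma B.2.** *Let $k\ge2$, $L=\lceil\log_2n\rceil$, and $\eta=CL^{k+3}\varepsilon_n$. With probability tending to one, uniformly over distributions satisfying Assumption 1,*
$$\big|(P_n-P)[X\ln\rho(Y)]\big|\le\eta\big(\|\rho-1\|+\eta\big)\qquad\text{for all }\rho\in\mathcal R .$$

*Proof.* Write $\mathbb G(F)=(P_n-P)[X\mathbf 1\{Y\in F\}]$, and let $|F|$ denote volume. Cut each axis at the points $1-2^{-i}$, $i=1,\dots,L$. This produces $(L+1)^k$ boxes. At level $j$, divide each box into $2^{jk}$ congruent pieces.

There are $O(n)$ pieces of volume at least $1/n$. By Bernstein's inequality and a union bound, the following hold with probability tending to one:

- every such piece $F$ has $|\mathbb G(F)|\le CL\sqrt{|F|/n}$;
- every box, and every such piece, of volume at most $2^k/n$ has empirical and true mass at most $CL/n$.

Let $F$ be an upper set, and a union of cells if $J$ is finite. Each box of volume at most $1/n$ contributes at most $CL/n$ to $|\mathbb G(F)|$. Consider a box of volume $b>1/n$ that meets $F$. Then $b\le|F|$, since the set of points above any point of the box has volume at least $b$.

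Say that a piece is *cut* if it meets both $F$ and its complement. At level $j$, each diagonal of pieces contains at most one cut piece, so at most $k2^{j(k-1)}$ pieces are cut. Let $j^*$ be the largest $j$ with $2^j\le J$ and $b2^{-jk}\ge1/n$. Then $2^{j^*k}\le N$.

Within the box, $F$ consists of at most $C2^{j(k-1)}$ whole pieces from each level $j\le j^*$, together with parts of the cut pieces at level $j^*$. If $2^{j^*}=J$, no piece at that level is cut. Otherwise, those pieces have volume below $2^k/n$. In both cases, the box contributes at most
$$CL\sum_{j\le j^*}2^{j(k-1)}\sqrt{b2^{-jk}/n}\le CL^2\sqrt{|F|}\;N^{1/2-1/k}n^{-1/2}=CL^2\sqrt{|F|}\,\varepsilon_n .$$
Summing over boxes and using $1/n\le\varepsilon_n^2$ gives
$$|\mathbb G(F)|\le CL^{k+2}\varepsilon_n\big(\sqrt{|F|}+\varepsilon_n\big).$$
By reflection, the same bound holds for lower sets.

Finally, write
$$\ln\rho=\int_0^{\ln2M}\big(\mathbf 1\{\ln\rho>t\}-\mathbf 1\{\ln\rho<-t\}\big)\,dt .$$
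By Chebyshev's inequality, both sets satisfy $\sqrt{|F|}\le\min\{1,C\|\rho-1\|/t\}$. The integral of this bound over $t$ is at most $\varepsilon_n+CL\|\rho-1\|$, which proves the claim. $\blacksquare$

## References

Andrews, D. W. K., and S. Kwon (2024): "Misspecified Moment Inequality Models: Inference and Diagnostics," *Review of Economic Studies*, 91.

Barber, R. F., and R. J. Samworth (2021): "Local Continuity of Log-Concave Projection, with Applications to Estimation under Model Misspecification," *Bernoulli*, 27.

Barlow, R. E., and H. D. Brunk (1972): "The Isotonic Regression Problem and Its Dual," *Journal of the American Statistical Association*, 67.

Cai, T. T., and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39.

Chatterjee, S., A. Guntuboyina, and B. Sen (2018): "On Matrix Estimation under Monotonicity Constraints," *Bernoulli*, 24.

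Groeneboom, P., and G. Jongbloed (2014): *Nonparametric Estimation under Shape Constraints*, Cambridge University Press.

Haile, P. A., and E. Tamer (2003): "Inference with an Incomplete Model of English Auctions," *Journal of Political Economy*, 111.

Han, Q., T. Wang, S. Chatterjee, and R. J. Samworth (2019): "Isotonic Regression in General Dimensions," *Annals of Statistics*, 47.

Jankowski, H. (2014): "Convergence of Linear Functionals of the Grenander Estimator under Misspecification," *Annals of Statistics*, 42.

Kaido, H., and F. Molinari (2024): "Information Based Inference in Models with Set-Valued Predictions and Misspecification," arXiv:2401.11046.

Kaido, H., and Y. Zhang (2025): "Universal Inference for Incomplete Discrete Choice Models," arXiv:2501.17973.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113.

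Marshall, A. W. (1970): "Discussion of Barlow and van Zwet's Paper," in *Nonparametric Techniques in Statistical Inference*, Cambridge University Press.

Niles-Weed, J., and P. Rigollet (2022): "Estimation of Wasserstein Distances in the Spiked Transport Model," *Bernoulli*, 28.

Stoye, J. (2020): "A Simple, Short, but Never-Empty Confidence Interval for Partially Identified Parameters," working paper.

Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36.

White, H. (1982): "Maximum Likelihood Estimation of Misspecified Models," *Econometrica*, 50.
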